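# Exact Two-Sample Tests for Random Graphs without Loss of Power

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that we see one network from each of two populations, on unrelated vertex sets, and want a test of equal distributions whose size is guaranteed under every graphon. Permuting whole graphs gives almost no power here, and the known remedy, cutting each graph into blocks, discards most vertex pairs. We ask whether the resulting loss of power is necessary, and show that it is not. Consider any two-sample statistic that is jointly asymptotically normal on vertex subsamples and insensitive to the deletion of a few vertices. We turn it into a test of size exactly $\alpha$, under every graphon and at every graph size, with an arbitrarily small change in limiting power. For a planted partition with signal-to-noise ratio $t$ against an Erdős–Rényi graph, with $m$ graphs per group, the best power of such an exact test tends to $\Phi(\sqrt{mg(t)/2}-z_\alpha)$ for $t<1$, where $g(t)=\sum_{k\ge3}t^k/(2k)$, and to $1$ for $t\ge1$. At $m=1$, $t=1$ and $\alpha=0.05$, cutting into four blocks leaves power below $0.06$. The matching upper bound holds because an exact test remains exact under a fictitious null whose eigenvalue has multiplicity one half.

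## 1 Introduction

Network data often come with no replication. Two schools, two species or two financial markets may each supply a single large graph, with no correspondence between their vertices. A test that compares them must then be calibrated from within the graphs. This is delicate, because both the scale and the shape of the null distribution of a subgraph count depend on the unknown graphon (Chatterjee et al., 2024).

Dan (2026) gave a calibration that works under every graphon. It cuts each graph into $B$ blocks and permutes the induced subgraphs between the groups. For signed triangles, this divides the squared signal-to-noise ratio by $B^2$. The simulations in that paper suggest that higher-order differences cannot be tested with few graphs unless one assumes much more about the null. This raises two questions: *does exactness have to cost power*, and *what is the best power that an exact test can have*?

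We answer both for a fixed number of graphs of growing size.

- **Optimal power (Theorem 1).** Near an Erdős–Rényi graph, we determine the limiting power of the best exact test. For the planted partition, one graph per group gives power tending to one exactly when $t\ge1$. This is also the threshold for tests that know both models. Tests based on $B$ blocks need $t\ge B$.
- **Exact calibration (Theorem 2).** A general construction makes asymptotically normal tests exact. The new test agrees with the old one outside an event of arbitrarily small limiting probability, and it runs in expected polynomial time.
- **Non-constant nulls (Theorem 3).** At a block model with distinct degrees, exact tests detect changes of order $1/n$ in the edge probabilities with the optimal parametric power.
- **Conditional tests (Proposition 1).** Conditioning on a sufficient statistic cannot give these results. With one graph per group, it yields power at most $2\alpha$.

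The role of signed cycles in the planted partition is due to Mossel et al. (2015) and Banerjee (2018). Independence of disjoint induced subgraphs is also the basis of the test of Dan (2026). Our construction combines it with the equation of Stein (1972), and follows Wijsman (1958) in building exact tests from unbiased estimators of zero. The main new ingredient is a cutoff that keeps such an estimator in the required range on *all* graphs without changing its mean.

## 2 Setup

**Graphons and exact tests.** For a graphon $W$, the law $\mathbb G(n,W)$ draws independent uniform positions $U_i\in[0,1]$ and then independent edges $A_{ij}\sim\mathrm{Bernoulli}(W(U_i,U_j))$. We write $t(F,W)$ for homomorphism densities. The data $\mathbf G$ consist of independent graphs $G_1,\dots,G_m\sim P$ and $G'_1,\dots,G'_m\sim Q$ on $[n]$. Throughout, $m\ge1$ and $\alpha\in(0,1)$ are fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

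A test $\psi(\mathbf G)\in[0,1]$ is a rejection probability. We call it *exact* if

$$\mathbb E\,\psi=\alpha\quad\text{whenever } P=Q=\mathbb G(n,W),\text{ for every graphon } W.$$

The classical term is *similar*. Exactness is stronger than finite-sample validity, which asks only for $\mathbb E\psi\le\alpha$. Randomized permutation tests are exact, and by continuity so is every unbiased test. Let $\Pi_n(P,Q)$ be the largest power of an exact test against $(P,Q)$. Averaging over relabellings of each graph changes neither size nor power, so vertex labels are only a bookkeeping device.

**Weak signals.** Fix $p\in(0,1)$ and $t>0$, and put $q=p(1-p)$ and $\delta=\sqrt{qt/n}$. For a bounded symmetric kernel $H$, let $P_H=\mathbb G(n,p+\delta H)$ and $L_H=dP_H/dP_0$, where $P_0=\mathbb G(n,p)$. Define

$$\mu_k(H)=\sqrt{t^k/(2k)}\;\operatorname{tr}H^k,\qquad k\ge3,$$

where $\operatorname{tr}H^k=t(C_k,H)$. The planted partition has $H=s\otimes s$, with $s=\pm1$ on the two halves of $[0,1]$. For this kernel $\|\mu(H)\|^2=g(t)$, which equals $-\frac12\log(1-t)-\frac t2-\frac{t^2}4$ for $t<1$ and is infinite for $t\ge1$.

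**Statistics on subsamples.** A *configuration* is a tuple of $2m$ graphs on a common vertex set $V\subseteq[n]$, such as the tuple $\mathbf G[V]$ of induced subgraphs. A statistic $D_n$ is a function of configurations, and we write $D_n(V)=D_n(\mathbf G[V])$. It is *odd* if exchanging the two groups changes its sign.

Let $\omega_1,\dots,\omega_n$ be independent uniform marks in $[0,1]$, independent of the data, and put $V_I=\{i:\omega_i\in I\}$. A *covariance polynomial* is a polynomial $c$ with non-negative coefficients, $c(0)=0$ and $c(1)=1$. Under a sequence of laws for the data, $D_n$ is *stably normal* with mean $\mu$ and covariance $c$ if the following hold for all finite unions of intervals $I,I_1,\dots,I_r$ of positive length.

- **(N1)** The vector $(D_n(V_{I_a}))_{a\le r}$ converges in law to a Gaussian vector with all means equal to $\mu$ and with covariances $c\big(|I_a\cap I_b|/(|I_a||I_b|)\big)$.
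- **(N2)** For every fixed $j$, $\max_{|T|\le j}|D_n(V_I\setminus T)-D_n(V_I)|\to0$ in probability.

The covariance in (N1) is the usual one for normalized averages over vertex tuples. Uncorrelated terms indexed by $k$-tuples give $c(x)=x^k$.

## 3 Optimal power near an Erdős–Rényi graph

**Theorem 1 (Power of exact tests).** *Let $H,H'$ be bounded symmetric kernels, and let $J=\|\mu(H)-\mu(H')\|^2\in[0,\infty]$.*

*(i) Lower bound. With the convention $\Phi(\infty)=1$,*
$$\liminf_{n\to\infty}\Pi_n(P_H,P_{H'})\ge\Phi\big(\sqrt{mJ/2}-z_\alpha\big).$$

*(ii) Upper bound. Suppose that $\limsup_n\mathbb E_0L_H^2\le e^{\|\mu(H)\|^2}<\infty$, and that the same holds for $H'$. Then $\Pi_n(P_H,P_{H'})$ converges to the bound in (i).*

The tests in part (i) are tuned to the alternative. Their size is $\alpha$ under all graphons, including those far from constant and those that vary with $n$.

**Corollary 1 (Planted partition).** *For the planted partition $P_H$,*

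$$\lim_{n\to\infty}\Pi_n(P_H,P_0)=\begin{cases}\Phi\big(\sqrt{m\,g(t)/2}-z_\alpha\big),&t<1,\\ 1,&t\ge1.\end{cases}$$

*For $t<B$, the vertex-split permutation test with $B$ equal blocks has limiting power at most $\Phi\big(\sqrt{mB\,g(t/B)/2}-z_\alpha\big)$, whichever statistic it uses.*

Take $m=1$, $B=4$ and $\alpha=0.05$. The split test has limiting power below $0.06$ at $t=1$ and below $0.15$ at $t=3$. In both cases the best exact test has power tending to one.

Theorem 1 also covers the sign-cancellation model of Dan (2026), whose kernel has eigenvalues $\pm1$. For $t<1/2$, the second-moment condition is proved in Appendix A.3 of that paper, and $J=-\log(1-t^2)-t^2$.

**Proof idea.** Part (i) applies Theorem 2 to a weighted sum of signed cycle counts. For part (ii), the natural least favourable null has cycle densities halfway between those of the two groups. For the planted partition, it would need a kernel with $\operatorname{tr}H^k=1/2$ for all $k\ge3$, and no such kernel exists. However, the size of a test is a polynomial in the densities of connected graphs, and these densities are algebraically independent. An exact test therefore keeps its size under every formal assignment of densities. The halfway assignment defines a signed measure that behaves in the limit like the missing null, and the Neyman–Pearson bound applies.

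## 4 Exact calibration of asymptotically normal statistics

**Theorem 2 (Exact calibration).** *Let $(D_n)$ be odd statistics and $c$ a covariance polynomial. Let $\mathcal R\subset\mathbb R$ be a finite union of intervals of standard normal probability $\alpha$, and let $\zeta>0$. There are tests $\psi_n$, depending only on these inputs, with the following properties.*

*(i) For every $n$, the test $\psi_n$ is exact.*

*(ii) Under every sequence of laws for which $D_n$ is stably normal with covariance $c$, whatever its mean,*
$$\limsup_{n\to\infty}\ \mathbb E\big|\psi_n-\mathbf 1\{D_n([n])\in\mathcal R\}\big|\le\zeta .$$

*(iii) If $D_n$ can be computed in polynomial time, a decision with rejection probability exactly $\psi_n(\mathbf G)$ can be sampled in expected polynomial time.*

Part (i) assumes nothing about the null distribution of $D_n$. Under most graphons, $D_n$ may have the wrong variance or a non-Gaussian limit. Normality is needed only where power is wanted. In part (iii), real arithmetic, evaluations of $\exp$ and $\Phi$, and uniform random draws have unit cost.

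**Proof idea.** We need a function with values in $[-\alpha,1-\alpha]$ and mean zero under every null. Take a small random vertex set $S$ and a large set $R$ disjoint from it. For any function $u$, the product $D_n(S)\,u(D_n(R))$ has null mean zero, because the groups can be exchanged on $S$ alone. If $u$ solves Stein's equation for $\mathcal R$, the average of this product over $(S,R)$ is close to $\mathbf 1\{D_n\in\mathcal R\}-\alpha$ on typical data. Averaging recovers the information that a single split would lose.

On atypical data the average may leave the allowed range, and truncating it would destroy exactness. We instead multiply the product by a cutoff that does not look at $S$, so the mean stays zero. The cutoff is $1-\pi^\gamma$, where $\gamma$ is small and $\pi$ is the conditional probability that a further subsample is atypical. A martingale argument shows that, for *every* data set, this cutoff is nearly uncorrelated with all bounded functions in which no single vertex matters much (Lemma A.2). This forces the average back into range.

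## 5 Non-constant nulls

When the null has recoverable blocks, its edge probabilities can be estimated at rate $1/n$. Exact tests attain this rate with the optimal constant.

**Theorem 3 (Block models).** *Let $W$ be a step graphon with values in $(0,1)$ whose blocks have distinct degrees. Let $H\ne0$ be a symmetric step kernel on the same blocks, and put $J=\frac12\iint H^2/(W(1-W))$. Then*

$$\Pi_n\big(\mathbb G(n,W+H/n),\,\mathbb G(n,W)\big)\longrightarrow\Phi\big(\sqrt{mJ/2}-z_\alpha\big).$$

*No test has larger limiting power, even if it is required to have level $\alpha$ only under the single null $W+H/(2n)$. For a vertex-split test with $B$ equal blocks, this upper bound holds with $J/B$ in place of $J$.*

With one block, this is the comparison of two edge densities. Protection against all graphon nulls then costs nothing, in the limit, relative to the two-sample binomial test.

## 6 Limits of conditional tests

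The standard route to an exact test is to condition on a statistic that is sufficient under the null. For graphons, this gives nothing beyond permuting whole graphs.

**Proposition 1 (Conditional tests).** *For $n\ge2$, the multiset of isomorphism classes of the $2m$ graphs is minimal sufficient for the family of graphon nulls. Hence a test with conditional size $\alpha$ given a sufficient statistic has power at most $\binom{2m}m\alpha$ against every pair of graphon laws.*

Together with Corollary 1, this shows how much incompleteness of the sufficient statistic matters. At $m=1$ and $t\ge1$, it raises the attainable limiting power from at most $2\alpha$ to $1$.

## 7 Related work

Unaligned tests with one graph per group have been calibrated by concentration inequalities (Ghoshdastidar et al., 2017) and by asymptotic approximations or the bootstrap (Shao et al., 2022; Chatterjee et al., 2024). The closest work is Dan (2026). Besides the split test, it gives a Chebyshev test that is valid under every graphon. That test needs motif densities to move by order $n^{-1/2}$, whereas they move by $O(1/n)$ in Corollary 1 and Theorem 3. Grübel (2026) studies subgraph-count tests of the one-sample Erdős–Rényi hypothesis. We know of no earlier result on the optimal power of exact tests under the full graphon null.

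For many independent observations, permutation tests combine exactness with asymptotic efficiency (Hoeffding, 1952), and Romano and Wolf (2000) obtain finite-sample validity with efficiency for a bounded mean. Exact tests that are not conditional were constructed for incomplete exponential families by Wijsman (1958) and Linnik (1968).

Stein's method for subgraph counts goes back to Barbour et al. (1989), where deleting a few vertices yields an approximate identity. Our smoothing lemma adapts Lipschitz extensions from differential privacy (Kasiviswanathan et al., 2013; Kohli and Laskowski, 2023; Linder et al., 2025). Our decoupling lemma was suggested by a consequence of the Margulis–Russo formula: a monotone event has bounded total influence on average over the sampling rate.

## 8 Discussion and limitations

For stably normal statistics, the power lost by vertex splitting can be recovered in the limit. Independence of disjoint vertex sets is enough for this, even with one graph per group.

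**Limitations.** The size guarantee holds at every $n$, but the power guarantees are asymptotic. The constants, including the exponent of the running time, are very large. We ran no simulations and do not claim an improvement at practical graph sizes. The tests are randomized. Like the split test, they carry no guarantee when the common law is a mixture of graphon laws.

## A Proofs

The results are proved in the order of the main text. Theorem 1(i) uses Theorem 2, whose proof relies only on Section A.1.

**Conventions.** We write $\mathbb E_\omega$ for expectation over the marks with the data fixed. Put $V_\theta=V_{[0,\theta]}$, $\mathcal A=[-\alpha,1-\alpha]$ and $\alpha_0=\min(\alpha,1-\alpha)$. Let $X_e=(A_e-p)/\sqrt q$, and $X^\Gamma=\prod_{e\in\Gamma}X_e$ for an edge set $\Gamma$.

### A.1 Preliminaries

We use four published results.

- **(F1)** (Erdős et al., 1979.) If $F_1,\dots,F_r$ are non-isomorphic connected graphs with at least one edge, the set of vectors $(t(F_i,W))_{i\le r}$ over all graphons $W$ has non-empty interior.
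- **(F2)** (Janson, 1994.) For a graph $F$ without isolated vertices, sum $X^{\phi(F)}$ over the injections $\phi:V(F)\to[n]$ and divide by $n^{v(F)/2}$. Under $P_0$, these variables converge jointly in law. The limits for distinct connected $F$ are independent $N(0,|\mathrm{Aut}\,F|)$. The limit for a disconnected $F$ is the Wick product of the limits for its components.
- **(F3)** (O'Donnell, 2014, Chapter 10.) A polynomial $Y$ of degree at most $k$ in independent Bernoulli variables with parameters in $[a,1-a]$ satisfies $\|Y\|_r\le C(a,k,r)\|Y\|_2$.
- **(F4)** (Nacu and Peres, 2005.) Let $\varphi$ be real analytic from a closed subinterval of $(0,1)$ into $(0,1)$. Tosses of a coin with unknown bias $x$ in this interval can simulate a coin with bias $\varphi(x)$, with a uniformly bounded expected number of tosses.

Fix $\varepsilon\in(0,1/3)$, and put
$$\theta_0=1-2\varepsilon,\qquad R=V_{1-3\varepsilon},\qquad S=V_{(1-\varepsilon,1]}.$$
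A *score* $f$ is a real function of two configurations on disjoint vertex sets that is odd in its first argument. We abbreviate $f(\mathbf G[S],\mathbf G[R])$ to $f(S,R)$.

A *random split* $(S',R')$ of a set $V$ puts each vertex independently into $S'$ with probability $\varepsilon/\theta_0$, and otherwise into $R'$. Let $\bar f(V)$ be the mean of $f(S',R')$ over random splits of $V$. A random split of $V_{\theta_0}$ has the law of $(S,R)$, so

$$\mathbb E_\omega f(S,R)=\mathbb E_\omega\bar f(V_{\theta_0}).\tag{1}$$

**Lemma A.1 (Smoothing).** *Let $f$ be a score with $|f|\le M$, let $\lambda>0$, and put $j=\lceil2M/\lambda\rceil$. There is a score $h$ with $|h|\le M$ such that, for every pair $x$ of configurations:*

*(a) deleting one vertex changes $h(x)$ by at most $2\lambda$;*

*(b) $h(x)=f(x)$ if no deletion of at most $2j$ vertices changes $f(x)$ by more than $\lambda/2$;*

*(c) $h(x)$ can be computed with $n^{O(j)}$ operations and evaluations of $f$.*

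*Proof.* Write $|x|$ for the total number of vertices, and $y\le x$ if $y$ is obtained from $x$ by deleting vertices. For an integer $s$, call $x$ *$s$-regular* if $|f(y)-f(y-v)|\le\lambda$ for all $y\le x$ with $|y|>s$ and all vertices $v$ of $y$. Deletions preserve this property. Define

$$f_s(x)=\max\Big(\{-M\}\cup\big\{f(y)-\lambda(|x|-|y|):\ y\le x,\ y\text{ is $s$-regular}\big\}\Big).$$

Suppose that $|x|\ge s+j$. Every $y$ with $|y|\le s$ then contributes at most $-M$. Any $y$ allowed for $x-v$ is allowed for $x$, so $f_s(x)\ge f_s(x-v)-\lambda$. Conversely, if $f_s(x)>-M$, a maximizer $y$ has $|y|>s$. Using $y-v$ if $v\in y$, and $y$ otherwise, gives $f_s(x-v)\ge f_s(x)-\lambda$. This inequality is trivial if $f_s(x)=-M$.

Let $f^\circ(x)$ be the average of $f_s(x)$ over the $j$ integers $s$ with $|x|-2j<s\le|x|-j$. Deleting a vertex shifts this window by one, so it changes $f^\circ$ by at most $\lambda+2M/j\le2\lambda$. Under the condition in (b), $x$ is $s$-regular throughout the window, and hence $f^\circ(x)=f(x)$.

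Let $h$ be the odd part of $f^\circ$ in its first argument. The condition in (b) is invariant under exchanging the groups in that argument, so (a) and (b) hold for $h$. Only values $f(y)$ with $|y|\ge|x|-2j$ matter, which gives (c). ∎

**Lemma A.2 (Decoupling).** *Let $b$ be any function from subsets of $[n]$ to $(0,1]$, and let $0<\gamma\le1/2$. For $\theta\ge\theta_0$, put*

$$\pi_\theta(V)=\mathbb E_\omega[b(V_{\theta_0})\mid V_\theta=V],\qquad \chi=\frac1\varepsilon\int_{\theta_0}^{\theta_0+\varepsilon}\big(1-\pi_\theta(V_\theta)^\gamma\big)\,d\theta .$$

*(a) $\mathbb E_\omega[\chi\,b(V_{\theta_0})]\le\gamma$ and $\mathbb E_\omega[1-\chi]\le(\mathbb E_\omega b(V_{\theta_0}))^\gamma$.*

*(b) If $Y(\omega)$ has mean zero and changes by at most $\kappa$ when one mark changes, then*
$$|\mathbb E_\omega[Y\chi]|\le\sqrt{12\gamma\,\mathbb E_\omega Y^2/\varepsilon}+12\kappa/\varepsilon .$$

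*Proof.* (a) Condition on $V_\theta$ and use $x(1-x^\gamma)\le\gamma x\log(1/x)\le\gamma$. The second bound is Jensen's inequality.

(b) For $x,y\in(0,1]$, let $\Delta(x,y)=x^\gamma-y^\gamma+\gamma x^{\gamma-1}(y-x)$. By concavity, $\Delta\ge0$.

*An elementary inequality.* We claim that

$$|x^\gamma-y^\gamma|\le\sqrt{12\gamma\,\Delta(x,y)}+12\,\Delta(x,y).\tag{2}$$

Put $d=(y/x)^\gamma-1$. Then $\Delta=x^\gamma w(d)$, where $w(d)=\gamma\big((1+d)^{1/\gamma}-1\big)-d$ is convex and $w(0)=w'(0)=0$. For $|d|\le\gamma$,
$$w''(d)=(1/\gamma-1)(1+d)^{1/\gamma-2}\ge\frac1{2e\gamma}\ge\frac1{6\gamma}.$$
Thus $w(d)\ge d^2/(12\gamma)$ for $|d|\le\gamma$, and convexity gives $w(d)\ge|d|/12$ for $|d|\ge\gamma$. Hence $|d|\le\sqrt{12\gamma w(d)}+12w(d)$. Multiplying by $x^\gamma\le1$ proves (2).

*The total effect of deletions.* Given $V_\theta$, the set $V_{\theta_0}$ keeps each vertex independently with probability $\theta_0/\theta$. Differentiating product measures gives, for any set function $k$,

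$$\theta\,\partial_\theta\pi_\theta(V)=\sum_{v\in V}\big(\pi_\theta(V-v)-\pi_\theta(V)\big),\qquad \theta\frac d{d\theta}\mathbb E_\omega k(V_\theta)=\mathbb E_\omega\sum_{v\in V_\theta}\big(k(V_\theta)-k(V_\theta-v)\big).$$

Let $\Delta_{v,\theta}=\Delta(\pi_\theta(V_\theta),\pi_\theta(V_\theta-v))$, which is zero if $v\notin V_\theta$. Put $e_\theta=\mathbb E_\omega\sum_v\Delta_{v,\theta}$. The two identities and the chain rule give
$$e_\theta=\theta\frac d{d\theta}\mathbb E_\omega\,\pi_\theta(V_\theta)^\gamma.$$
Since $e_\theta\ge0$, $\theta\le1$ and $0\le\pi_\theta^\gamma\le1$,

$$\int_{\theta_0}^{\theta_0+\varepsilon}e_\theta\,d\theta\le1.\tag{3}$$

*The covariance.* Write $Y=\sum_vY_v$, where $Y_v$ are the martingale differences obtained by revealing the marks in order. Then $|Y_v|\le\kappa$ and $\sum_v\mathbb E_\omega Y_v^2=\mathbb E_\omega Y^2$. Each $Y_v$ integrates to zero in $\omega_v$, while $V_\theta-v$ does not depend on $\omega_v$. Therefore

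$$\mathbb E_\omega\big[Y\pi_\theta(V_\theta)^\gamma\big]=\sum_v\mathbb E_\omega\Big[Y_v\big(\pi_\theta(V_\theta)^\gamma-\pi_\theta(V_\theta-v)^\gamma\big)\Big].$$

By (2) and Cauchy–Schwarz, the absolute value is at most $\sqrt{12\gamma e_\theta\mathbb E_\omega Y^2}+12\kappa e_\theta$. Average over $\theta$, and apply Jensen's inequality and (3). ∎

**Lemma A.3 (From scores to exact tests).** *Let $M\ge2$ and $0<\zeta\le1/6$, and let $f_n$ be scores with $|f_n|\le M$. There are exact tests $\psi_n$ such that*

$$\limsup_n\ \mathbb E\big|\psi_n-\alpha-\mathbb E_\omega\bar f_n(V_{\theta_0})\big|\le7\zeta/\alpha_0$$

*under every sequence of laws that satisfies both of the following conditions:*

*(a) for each fixed $j$, the largest change in $f_n(S,R)$ caused by deleting at most $j$ vertices tends to zero in probability;*

*(b) $\mathbb P\big(\operatorname{dist}(\bar f_n(V_{\theta_0}),\mathcal A)>\zeta\big)\to0$.*

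*If $f_n$ is computable in polynomial time, the tests run in expected polynomial time.*

*Proof.* For $n<2M^2/\zeta^2$, take $\psi_n\equiv\alpha$. Otherwise, let $h$ be the smoothing of $f_n$ from Lemma A.1 with $\lambda=\varepsilon\zeta/72$, and put $\gamma=\varepsilon\zeta^2/(48M^2)$.

*Construction.* Consider the average of $h$ over $n$ independent random splits of $V$. Let $b_0(V)$ be the probability, given the data, that this average has distance more than $2\zeta$ from $\mathcal A$. Put $b=1/n+(1-1/n)b_0$. By Chebyshev's inequality, $b(V)\ge1/2$ whenever $\operatorname{dist}(\bar h(V),\mathcal A)>3\zeta$. This distance is never more than $M$, so

$$\operatorname{dist}(\bar h(V),\mathcal A)\le3\zeta+2M\,b(V).\tag{4}$$

With $\chi$ from Lemma A.2, define

$$h^*(\mathbf G)=\mathbb E_\omega\big[h(S,R)\,\chi\big],\qquad \psi_n=\alpha+\frac{h^*}{1+7\zeta/\alpha_0}.$$

*Size.* Fix the marks. Both $\mathbf G[R]$ and $\chi$ are functions of $\mathbf G[V_{1-\varepsilon}]$. Under a graphon null, $\mathbf G[S]$ is independent of this configuration, and its law is invariant under exchanging the groups. Since $h$ is odd in its first argument, $\mathbb Eh^*=0$.

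*Range.* Fix arbitrary data, and let $Y=h(S,R)-\bar h(V_{\theta_0})$. By (1), $Y$ has mean zero. Also $|Y|\le2M$, and changing one mark changes $Y$ by at most $4\lambda+2\lambda$. Lemma A.2(b) gives
$$\big|h^*-\mathbb E_\omega[\bar h(V_{\theta_0})\chi]\big|\le2M\sqrt{12\gamma/\varepsilon}+72\lambda/\varepsilon=2\zeta .$$
The distance to $\mathcal A$ is convex and vanishes at zero, and $0\le\chi\le1$. By (4) and Lemma A.2(a),
$$\operatorname{dist}\big(\mathbb E_\omega[\bar h(V_{\theta_0})\chi],\mathcal A\big)\le\mathbb E_\omega\big[\chi\operatorname{dist}(\bar h(V_{\theta_0}),\mathcal A)\big]\le3\zeta+2M\gamma\le4\zeta .$$
Thus $-\alpha-6\zeta\le h^*\le1-\alpha+6\zeta$. It follows that $\psi_n$ takes values in a fixed closed subinterval of $(0,1)$, so it is an exact test. Moreover, $|\psi_n-\alpha-h^*|\le7\zeta/\alpha_0$.

*Approximation.* Assume (a) and (b). By Lemma A.1(b), $h(S,R)=f_n(S,R)$ with probability tending to one. Hence $\mathbb E|\bar h(V_{\theta_0})-\bar f_n(V_{\theta_0})|\to0$, and $\operatorname{dist}(\bar h(V_{\theta_0}),\mathcal A)\le3\zeta/2$ with probability tending to one. Chebyshev's inequality now gives $\mathbb E\,b(V_{\theta_0})\to0$. By (1), Lemma A.2(a) and Jensen's inequality,
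$$\mathbb E\big|h^*-\mathbb E_\omega\bar h(V_{\theta_0})\big|\le M\big(\mathbb E\,b(V_{\theta_0})\big)^\gamma\to0,$$
because $\gamma$ does not depend on $n$. This proves the stated bound.

*Running time.* Draw $\omega$ and a uniform $\theta\in[\theta_0,\theta_0+\varepsilon]$. A coin with bias $\pi=\pi_\theta(V_\theta)\ge1/n$ is obtained by thinning $V_\theta$ afresh and carrying out the experiment that defines $b$.

Following Mendo (2019), toss such coins repeatedly. Stop with output $0$ at the first head, and after the $i$th tail stop with output $1$ with probability $\gamma/i$. The output has mean
$$\sum_{i\ge1}(1-\pi)^i\,\frac\gamma i\prod_{k=1}^{i-1}\Big(1-\frac\gamma k\Big)=1-\pi^\gamma,$$
and the expected number of tosses is at most $n$. Multiplying the output by $h(S,R)$ gives a variable in $[-M,M]$ with mean $h^*$, and hence a coin with bias $1/2+h^*/(4M)$. The value $\psi_n$ is an affine function of this bias, and the range bound allows us to apply (F4). ∎

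### A.2 Theorem 1: optimal power near an Erdős–Rényi graph

For a graph $G$ on $V$ with $|V|\ge k$, let $Z_k(G)$ be $\sqrt{n^k/(2k)}$ times the average of $X^C$ over all $k$-cycles $C$ of the complete graph on $V$. Put $Z_k(G)=0$ if $|V|<k$.

**Lemma A.4 (Signed cycles on subsamples).** *Under $P_H$, any finite family of the variables $Z_k(G[V_I])$ converges to a Gaussian family with means $\mu_k(H)$. Different lengths are uncorrelated, and the covariance at length $k$ is $\big(|I\cap I'|/(|I||I'|)\big)^k$. Each $Z_k$ satisfies (N2).*

*Proof.* We extend the moment argument of Dan (2026, Appendix A.4) to subsamples. Condition on the marks and the latent positions. Write $X_{ij}=\sqrt{t/n}\,H(U_i,U_j)+\xi_{ij}$, where the $\xi_{ij}$ are independent, centred and bounded, with variance $1+O(n^{-1/2})$. Expand $Z_k(G[V_I])$ in the orthogonal monomials $\xi^\Gamma$.

*Lower-order terms.* The constant term is $\sqrt{t^k/(2k)}$ times a bounded U-statistic in the positions. It converges in probability to $\mu_k(H)$.

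A non-empty proper subset $\Gamma$ of a cycle consists of $r\ge1$ paths and has $|\Gamma|+r$ vertices. Its coefficient is
$$O\big(n^{-k/2}\,n^{k-|\Gamma|-r}\,n^{-(k-|\Gamma|)/2}\big)=O\big(n^{-|\Gamma|/2-r}\big).$$
There are $O(n^{|\Gamma|+r})$ sets of each shape, so these terms have total variance $O(1/n)$.

*Full cycles.* A tuple of cycles contributes to a mixed moment only if every edge in its union is covered at least twice. Its union then has at most half as many vertices as the total length of the cycles. At equality, every vertex lies in exactly two cycles. These two share both edges at that vertex, so they coincide by connectedness.

Each $k$-cycle carries a factor $O(n^{-k/2})$, so all other tuples contribute $O(n^{-1/2})$. The moments therefore converge to those given by Wick's formula. Counting the cycles inside $V_I\cap V_{I'}$ gives the stated covariance.

*Stability.* Fix $T$ with $|T|\le j$. Let $Z_{k,T}$ be the part of $Z_k(G[V_I])$ contributed by cycles that meet $T$. There are $O(n^{k-1})$ such cycles, so by the bounds above its conditional second moment is $O(1/n)$. By (F3), its $r$th absolute moment is $O(n^{-r/2})$. Taking $r>2j$ and a union bound gives $\max_T|Z_{k,T}|\to0$ in probability. Finally,
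$$Z_k(G[V_I\setminus T])=(1+O(1/n))\big(Z_k(G[V_I])-Z_{k,T}\big),$$
which proves (N2). ∎

**Proof of (i).** If $J=0$, take $\psi\equiv\alpha$. Otherwise put $d_k=\mu_k(H)-\mu_k(H')$ and $J_K=\sum_{k=3}^Kd_k^2$, with $K$ large enough that $J_K>0$. Define the odd statistic

$$D_n(V)=\frac1{\sqrt{2mJ_K}}\sum_{\ell=1}^m\sum_{k=3}^Kd_k\big(Z_k(G_\ell[V])-Z_k(G'_\ell[V])\big).$$

By Lemma A.4, it is stably normal under $(P_H,P_{H'})$, with mean $\sqrt{mJ_K/2}$ and $c(x)=\sum_{k=3}^Kd_k^2x^k/J_K$. Theorem 2 with $\mathcal R=(z_\alpha,\infty)$ gives
$$\liminf_n\Pi_n\ge\Phi\big(\sqrt{mJ_K/2}-z_\alpha\big)-\zeta.$$
Let $\zeta\to0$ and $K\to\infty$. ∎

**Proof of (ii).** *Formal nulls.* Assign a real number $a_F$ to each connected graph $F$ with $2$ to $n$ vertices, up to isomorphism. Put
$$L[a]=\sum_\Gamma\ \prod_{F\text{ component of }\Gamma}a_F\cdot X^\Gamma ,$$
where the sum is over all edge sets on $[n]$. Expanding the product over edges shows that $\mathbb G(n,W)$ has density $L[a]$ with respect to $P_0$, with $a_F=q^{-e(F)/2}\,t(F,W-p)$. Taking $W=p+(1-p)W'$ and applying (F1) to $W'$ shows that these vectors $a$ fill an open set.

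For an exact test $\psi$, the polynomial identity

$$\mathbb E_0\Big[\psi\prod_{\ell=1}^mL[a](G_\ell)\,L[a](G'_\ell)\Big]=\alpha\tag{5}$$

holds on this open set. Hence it holds for every real vector $a$.

*Limits.* For a square-summable sequence $\nu=(\nu_k)_{k\ge3}$, let $L^\nu=L[a]$ with $a_{C_k}=\nu_k\sqrt{2k/n^k}$ and $a_F=0$ for all other $F$. Consider the part of $L^\nu$ from edge sets that consist of $j_k$ vertex-disjoint $k$-cycles for each $k$. Such a graph has $\prod_kj_k!(2k)^{j_k}$ automorphisms. The squared norm of this part is therefore at most $\prod_k\nu_k^{2j_k}/j_k!$, and it converges to this value. By (F2), the part converges in law to
$$\prod_k\nu_k^{j_k}\,\mathrm{He}_{j_k}(N_k)/j_k!,$$
where the $N_k$ are independent standard normal variables and $\mathrm{He}_j$ is the Hermite polynomial.

The parts are orthogonal, and the bounds on their squared norms sum to $e^{\|\nu\|^2}$. So we may pass to the limit term by term. Jointly for finitely many $\nu$,

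$$L^\nu\ \Rightarrow\ \Lambda^\nu:=e^{\langle\nu,N\rangle-\|\nu\|^2/2},\qquad \mathbb E_0(L^\nu)^2\to e^{\|\nu\|^2}.$$

Write $\mu=\mu(H)$ and $\mu'=\mu(H')$. The function $L^\mu$ is the orthogonal projection of $L_H$ onto disjoint unions of cycles. By hypothesis,
$$\mathbb E_0(L_H-L^\mu)^2=\mathbb E_0L_H^2-\mathbb E_0(L^\mu)^2\to0,$$
and the same holds for $H'$.

*The power bound.* Apply (5) to $L^\nu$ with $\nu=(\mu+\mu')/2$. Since $0\le\psi\le1$, for every $\tau>0$ the power of $\psi$ is at most

$$\tau\alpha+\mathbb E_0\Big(\prod_\ell L_H(G_\ell)L_{H'}(G'_\ell)-\tau\prod_\ell L^\nu(G_\ell)L^\nu(G'_\ell)\Big)_+ .$$

This step does not need $L^\nu\ge0$. Both products are bounded in $L^2$, so the expression converges to the same one with independent copies of the $\Lambda$'s in place of the $L$'s.

The infimum of the limit over $\tau$ is the Neyman–Pearson power for two Gaussian shifts at squared distance
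$$m\|\mu-\nu\|^2+m\|\mu'-\nu\|^2=mJ/2.$$
That power is $\Phi(\sqrt{mJ/2}-z_\alpha)$. ∎

**Proof of Corollary 1.** Take $H'=0$, so that $J=g(t)$. For $t<1$, Theorem 1(i) of Dan (2026) states that $\mathbb E_0L_H^2\le e^{g(t)}$, so both parts of our Theorem 1 apply. For $t\ge1$, use part (i).

The split test sees $mB$ independent graphs per group, each with $n/B$ vertices and signal-to-noise ratio $t/B$. Its randomized version is exact for these graphs and rejects at least as often as the non-randomized one. Apply the first statement with $(mB,t/B)$ in place of $(m,t)$. ∎

### A.3 Theorem 2: exact calibration

We apply Lemma A.3 with a small parameter $\zeta_1$ in place of $\zeta$.

*The score.* Put $\sigma^2=c(1/(1-3\varepsilon))$ and $\sigma_0^2=c(1/\theta_0)$, so that $\sigma>\sigma_0>1$. Let $\varphi(y)=\mathbf 1\{y/\sigma\in\mathcal R\}-\alpha$, which has mean zero under $N(0,\sigma^2)$. Define

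$$u(y)=\sigma^{-2}e^{y^2/(2\sigma^2)}\int_y^\infty\varphi(x)\,e^{-x^2/(2\sigma^2)}\,dx .$$

Then $yu(y)-\sigma^2u'(y)=\varphi(y)$ almost everywhere. The Gaussian tail bounds give $|yu(y)|\le1$ and $|u|\le2$; for $y<0$, use the complementary integral. Hence $u$ is Lipschitz.

Let $k(x,y)$ be $x\,u(y)$ truncated to $[-M,M]$, with $M$ chosen below. It is continuous and odd in $x$. Thus
$$f_n(S,R)=k\big(D_n(S),D_n(R)\big)$$
defines a score. Suppose that $D_n$ is stably normal with covariance $c$. Condition (a) of Lemma A.3 follows from (N2), tightness and the continuity of $k$.

*The average over splits.* Take two conditionally independent random splits $(S_1,R_1)$ and $(S_2,R_2)$ of $V_{\theta_0}$. They can be realized by dividing $[0,\theta_0]$ into four intervals, so (N1) applies. Write $Y_0$ for the limit of $D_n(V_{\theta_0})$, and write $Y_0+\xi_i$ and $Y_0+\xi_i'$ for the limits of $D_n(S_i)$ and $D_n(R_i)$.

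By (N1), $Y_0$ has variance $\sigma_0^2$ and covariance $\sigma_0^2$ with each of the other four limits. Limits from different splits also have covariance $\sigma_0^2$, and the two limits from one split have covariance zero. Hence $Y_0$, $(\xi_1,\xi_1')$ and $(\xi_2,\xi_2')$ are independent. The two pairs are copies of a centred Gaussian pair $(\xi,\xi')$ whose law depends only on $c$ and $\varepsilon$, and

$$\operatorname{Cov}(\xi,\xi')=-\sigma_0^2,\qquad\operatorname{Var}\xi'=\sigma^2-\sigma_0^2 .\tag{6}$$

Let $k^*(y)=\mathbb E\,k(y+\xi,y+\xi')$, a bounded continuous function. The independence just shown gives

$$\mathbb E\big(\bar f_n(V_{\theta_0})-k^*(D_n(V_{\theta_0}))\big)^2=\mathbb E\prod_{i=1}^2\big(f_n(S_i,R_i)-k^*(D_n(V_{\theta_0}))\big)\longrightarrow0.\tag{7}$$

*Stein's identity.* By (6), $\operatorname{Cov}(\xi-\xi',\xi')=-\sigma^2$. Gaussian integration by parts gives, for every $y$,

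$$\mathbb E\big[(y+\xi)\,u(y+\xi')\big]=\mathbb E\big[(y+\xi')\,u(y+\xi')-\sigma^2u'(y+\xi')\big]=\mathbb E\,\varphi(y+\xi')\in\mathcal A .$$

Also $|(y+\xi)u(y+\xi')|\le1+2|\xi-\xi'|$, uniformly in $y$. We can therefore choose $M\ge2$, depending only on $c$, $\varepsilon$ and $\zeta_1$, so that

$$\sup_y\big|k^*(y)-\mathbb E\,\varphi(y+\xi')\big|\le\zeta_1/2.\tag{8}$$

Together with (7), this verifies condition (b) of Lemma A.3. The tests supplied by that lemma satisfy (i) and (iii).

*Agreement with the original test.* Let $Y_1\sim N(\mu,1)$ be the limit of $D_n([n])$, and take $\xi'$ independent of $(Y_0,Y_1)$. By Lemma A.3, Jensen's inequality, (7) and (8), the limit superior in (ii) is at most

$$\frac{7\zeta_1}{\alpha_0}+\frac{\zeta_1}2+\mathbb P\big(\mathbf 1\{Y_0+\xi'\in\sigma\mathcal R\}\ne\mathbf 1\{Y_1\in\mathcal R\}\big).$$

By (N1), the variable $Y_0+\xi'-Y_1$ is $N(0,\sigma^2-1)$ and independent of $Y_1$. The indicators can differ only if $Y_1$ lies within $|Y_0+\xi'-Y_1|+(\sigma-1)|a|$ of an endpoint $a$ of $\mathcal R$. The density of $Y_1$ is bounded by one, and $\sigma\to1$ as $\varepsilon\to0$. So the last probability tends to zero as $\varepsilon\to0$, uniformly in $\mu$. Choosing $\varepsilon$ and $\zeta_1$ small proves (ii). ∎

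### A.4 Theorem 3: block models

*Lower bound.* In a graph on $V$, assign each vertex to the block whose degree is closest to its normalized degree. By Hoeffding's inequality, with probability tending to one, all assignments in $G[V_I]$ are correct and remain correct after the deletion of any $j$ vertices.

Let $W_e$ and $H_e$ be the values at the blocks assigned to the endpoints of $e$. Let $Z(G[V])$ be $n/(2\sqrt J)$ times the average, over pairs $e$ in $V$, of
$$\frac{H_e\,(A_e-W_e)}{W_e(1-W_e)},$$
and put $Z=0$ if $|V|<2$.

Replace the assigned blocks by the true ones, and condition on them. The summands are then independent and bounded. Their average variance tends to $2J$. Their average mean is $(2J+o(1))/n$ in the first group and zero in the second. The Lindeberg theorem shows that
$$D_n(V)=(2m)^{-1/2}\sum_\ell\big(Z(G_\ell[V])-Z(G'_\ell[V])\big)$$
satisfies (N1), with mean $\sqrt{mJ/2}$ and $c(x)=x^2$.

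By Hoeffding's inequality, with probability tending to one, the summands at every vertex add up to $O(\sqrt{n\log n})$. Each carries weight $O(1/n)$ in $Z$, so (N2) holds. Theorem 2 gives the lower bound.

*Upper bound.* Reveal the blocks of all vertices, which can only help a test. Compare the alternative with the null $W+H/(2n)$. The log-likelihood ratio is a sum of conditionally independent terms of size $O(1/n)$. By Taylor expansion and the Lindeberg theorem, it converges under this null to $N(-s^2/2,s^2)$, where
$$s^2=\lim_n\ 2m\sum_e\frac{(H_e/2n)^2}{W_e(1-W_e)}=\frac{mJ}2 .$$
The Neyman–Pearson lemma bounds the limiting power by $\Phi(s-z_\alpha)$. A split test sees a fraction $1/B+o(1)$ of the pairs, which divides $s^2$ by $B$. ∎

### A.5 Proposition 1: conditional tests

By inclusion–exclusion, the probability of a labelled graph $G$ under $\mathbb G(n,W)$ is
$$\sum_{F\supseteq G}(-1)^{e(F)-e(G)}\,t(F,W),$$
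where $F$ ranges over graphs on $[n]$. This is a polynomial in the densities of connected graphs, and these are algebraically independent by (F1).

The variable $t(K_n,W)$ occurs in just one term, linearly and with coefficient $\pm1$. Hence the polynomial is irreducible. Its unique term with the fewest edges determines $G$ up to isomorphism.

By unique factorization, two data sets have proportional null likelihoods exactly when they have the same multiset of isomorphism classes. This multiset is therefore minimal sufficient. A test with conditional size $\alpha$ given any sufficient statistic then has average $\alpha$ on each level set of the multiset.

Let $P,Q$ be graphon laws, and average $P^{\otimes m}\otimes Q^{\otimes m}$ over the $\binom{2m}m$ assignments of the graphs to groups. The averaged law is uniform on each level set, so the test rejects with probability $\alpha$ under it. The original law is at most $\binom{2m}m$ times the averaged one, which gives the bound. ∎

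### A.6 What is not proved

- *Conservative tests.* The upper bound in Theorem 1(ii) uses equality in the size constraint. We do not know whether a test with size at most $\alpha$ under every graphon can exceed it for the planted partition with $t<1$. The upper bound in Theorem 3 does cover such tests.
- *Other limit laws.* Theorem 2 does not cover weighted chi-square limits, which arise for regular graphons, or Poisson limits, which arise at bounded average degree.
- *Rates.* We give no bound on the graph size at which the limiting power is approached.
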